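# Uniqueness theorems for deep quaternionic neural networks with analytic activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real power series can be evaluated at a quaternion and thus used as an activation function. We prove a uniqueness theorem for bias-free quaternionic networks of this kind on arbitrary feedforward graphs. Each hidden neuron may have its own activation function $t+O(t^2)$, provided that its derivative is not algebraic. The weights must satisfy three explicit irreducibility conditions, which do not involve the activation functions. Among such networks, the I/O map determines the input of every hidden neuron up to a real factor, and its activation function up to scaling and an algebraic summand. The corresponding statement is false for real-valued and complex-valued networks. For the quaternionic hyperbolic tangent we also allow arbitrary biases. At every depth, irreducibility is then the same as minimality, irreducible networks are unique up to signs and numbering, and a layered network is singular exactly when it is reducible.

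*Keywords:* Neural networks; Quaternion; Uniqueness theorem; Singularity; Non-commutativity

## 1. Introduction

Quaternions extend the complex numbers at the cost of commutativity. Networks with quaternionic weights have been applied to color images, robot control and signal processing; see the references in [1]. Their activation functions are often split, that is, applied to the four components separately. A *fully quaternionic* activation function is instead obtained by substituting a quaternion into a real power series. Che Ujang et al. used such functions in adaptive filters [2]. They are slice regular in the sense of Gentili and Struppa [3].

A uniqueness theorem describes the networks that have a given I/O map. Sussmann proved one for three-layered real tanh networks [4], and Albertini et al. treated further activation functions [5]. Fefferman treated generic deep tanh networks [6], and Vlačić and Bölcskei removed his genericity assumptions [7]. Fukumizu determined the singular three-layered networks [8], and Fukumizu and Amari related them to plateaus in learning [9]. Grohs and Trödler determined the singular deep tanh networks [10]. There are separate theories for deep polynomial networks [11,12] and ReLU networks [13,14].

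Nitta carried the subject to complex-valued networks [15]. Kobayashi showed that biases then cause exceptional reducibility [16], and he treated polar activation functions [17]. He also proved a quaternionic uniqueness theorem for three-layered networks without hidden biases [1], which is our starting point.

In [1], passing to quaternions makes the proof harder. Here we show that non-commutativity also makes a stronger theorem true.

1. Consider two bias-free networks of any depth, whose activation functions have the form $t+O(t^2)$ and non-algebraic derivatives. If both are strongly irreducible and their I/O maps agree near the origin, then their hidden neurons have the same inputs up to real factors (Theorem 2). Over $\mathbb R$ and $\mathbb C$ this already fails for softplus (Proposition 1).
2. For the fully quaternionic tanh, Sussmann's theorem holds at every depth and with arbitrary biases (Theorem 3). There is no exceptional reducibility.

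To our knowledge, these are the first uniqueness theorems for fully quaternionic networks. They do not cover split activation functions.

The first proof views a quaternion as a $2\times2$ matrix. Its two eigenvalues are exchanged along a loop around a cone. An identity between transcendental functions can be deformed at one eigenvalue and not at the other. The deformed identity then branches along the cone, unless a second neuron has the same cone. The use of Kähler differentials and their Lie derivatives comes from Ax [18]. The elimination in Lemma 1 is a form of Abel's method in web geometry [19].

Section 2 reviews the real-valued case and gives the counterexample. Section 3 introduces the quaternionic networks. Section 4 proves the theorem for general activation functions, Section 5 treats biases, and Section 6 concludes.

## 2. Real-valued neural networks

A network has inputs $x_1,\dots,x_m$, hidden neurons $1,\dots,n$ and an output neuron $o=n+1$. The weighted sum input to neuron $a$ is

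$$z_a=\beta_a+\sum_{j=1}^m u_{aj}x_j+\sum_{b<a}w_{ab}f_b(z_b),\tag{1}$$

where $f_b$ is the activation function of neuron $b$. The I/O map is $z_o$. Weights may vanish, so (1) covers every feedforward graph. A network is *layered* if its connections join only consecutive layers, and *bias-free* if every $\beta_a$ is zero. The definitions in this section also apply to complex and quaternionic weights.

**Definition 1.** Two networks are *I/O-equivalent* if their I/O maps agree on a non-empty open set where both are defined. For a fixed activation function, a network is *minimal* if no I/O-equivalent network has fewer hidden neurons. A layered network is *singular* if the derivatives of its I/O map with respect to the real coordinates of its weights and biases are linearly dependent over $\mathbb R$.

**Definition 2.** A tanh network is *reducible* if one of the following holds, and *irreducible* otherwise.

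1. All outgoing weights of some hidden neuron vanish.
2. All incoming weights of some hidden neuron vanish.
3. Two hidden neurons have the same incoming weights and bias, up to a common sign.

The following known theorem is our model. We do not use it in the proofs.

**Theorem 1** ([4,7,8,10]). *For layered real tanh networks, irreducibility, minimality and non-singularity coincide. Two I/O-equivalent irreducible networks differ only by sign changes and renumbering of hidden neurons.*

For the holomorphic tanh on $\mathbb C$ this fails, even if biases are taken modulo the period, because

$$\tanh z+\tanh\left(z+\tfrac{\pi}{2}\sqrt{-1}\right)=2\tanh\left(2z+\tfrac{\pi}{2}\sqrt{-1}\right).$$

We now turn to general activation functions.

**Definition 3.** A convergent real power series $f(t)=t+O(t^2)$ is *admissible* if $f'$ is not algebraic over $\mathbb C(t)$.

Examples are $\tanh t$, $\sin t$ and the normalized softplus, SiLU and GELU functions

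$$2\log\frac{1+e^t}{2},\qquad t+t\tanh\frac t2,\qquad t+t\operatorname{erf}\frac{t}{\sqrt2}.$$

In a bias-free network, replace every activation function by the identity. Then $z_a$ becomes a form $\ell_a(x)=\sum_j\ell_{aj}x_j$. Let $c_a$ be the sum, over all paths from $a$ to the output, of the ordered product of the weights on the path.

**Definition 4.** A bias-free network is *strongly irreducible* if the following hold for all hidden neurons $a\ne b$.

1. $c_a\ne0$.
2. $\ell_a\ne0$.
3. $\ell_a$ is not a real multiple of $\ell_b$.

For three-layered networks, these are Sussmann's conditions with signs replaced by real factors. In the commutative case they do not imply uniqueness.

**Proposition 1.** *Over $\mathbb R$ and over $\mathbb C$, there are two I/O-equivalent strongly irreducible softplus networks such that no hidden weighted sum of one is a multiple of a hidden weighted sum of the other.*

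**Proof.** Let $f$ be the normalized softplus function. Then $s+\frac12f(t-s)=\log\frac12(e^s+e^t)$. Put

$$z_1=x_2-x_1,\qquad z_2=x_4-x_3,\qquad z_3=x_3-x_1+\tfrac12f(z_2)-\tfrac12f(z_1).$$

Near the origin,

$$z_o:=x_1+\tfrac12f(z_1)+\tfrac12f(z_3)=\log\tfrac14(e^{x_1}+e^{x_2}+e^{x_3}+e^{x_4}).$$

We have $(c_1,c_2,c_3)=(\frac14,\frac14,\frac12)$ and $\ell_3=\frac12(x_3+x_4-x_1-x_2)$. Exchanging $x_2$ and $x_3$ gives the second network. □

## 3. Quaternionic neural networks

### 3.1. Quaternions

We identify $\mathbb H\otimes_{\mathbb R}\mathbb C$ with the algebra $\mathbb M$ of complex $2\times2$ matrices. For $q\in\mathbb H$ we have $\operatorname{tr}q=2\operatorname{Re}q$ and $\det q=|q|^2$. For $Z\in\mathbb M$, put

$$\alpha=\tfrac12\operatorname{tr}Z,\qquad V(Z)=Z-\alpha,\qquad Q(Z)=\alpha^2-\det Z.$$

Then $V(Z)^2=Q(Z)$. The quadratic form $Q$ has rank three, and its derivative at $Z$ is $X\mapsto\operatorname{tr}(V(Z)X)$.

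The nilpotent matrices form an irreducible cone which spans the traceless matrices. Hence $\operatorname{tr}(AN)$ vanishes for all nilpotent $N$ only if $A$ is scalar. A quaternion is scalar exactly when it is real. For nilpotent $N$ we also have

$$\operatorname{tr}(ANBN)=\operatorname{tr}(AN)\operatorname{tr}(BN).\tag{2}$$

If $Q(Z)=\rho^2\ne0$, then $Z$ has eigenvalues $\lambda^\pm=\alpha\pm\rho$ and spectral projections $P^\pm=\frac12(1\pm V(Z)/\rho)$. For a holomorphic function $F$, the matrix $F(Z)$ and its derivative are

$$F(Z)=F(\lambda^+)P^++F(\lambda^-)P^-,\tag{3}$$

$$DF(Z)[X]=\sum_\pm F'(\lambda^\pm)P^\pm XP^\pm+\frac{F(\lambda^+)-F(\lambda^-)}{\lambda^+-\lambda^-}\,(P^+XP^-+P^-XP^+).\tag{4}$$

### 3.2. Networks

From now on the inputs, weights and biases in (1) are quaternions, and the activation functions are fully quaternionic. The weighted sums extend holomorphically to an open subset of $\mathbb M^m$, and identities between them persist there. We write $\xi_1,\dots,\xi_{4m}$ for the coordinates of $x$, and $V_a=V(z_a)$.

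We write $b\prec a$ if a path of non-zero weights leads from hidden neuron $b$ to neuron $a$. We write $b\lessdot a$ if, in addition, there is no $e$ with $b\prec e\prec a$. Let $J_{ab}(x):\mathbb M\to\mathbb M$ be the derivative of $z_a$ with respect to the output of neuron $b$. If $b\lessdot a$, it is left multiplication by $w_{ab}$. In a bias-free network with admissible activation functions, $z_a$ has linear part $\ell_a$, and $J_{oa}(0)$ is left multiplication by $c_a$.

Suppose that every hidden neuron of a graph lies on a path from an input to the output. Then almost all weights on this graph are strongly irreducible, even when $m=1$. Indeed, each condition fails only inside a real algebraic set, and these sets are proper. Positive weights satisfy conditions 1 and 2. For $b<a$, multiplying the incoming weights of $a$ by a non-real quaternion then gives condition 3.

### 3.3. Equivalence

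Let all hidden neurons have the same activation function $f$.

**Definition 5.** Suppose that $f(\mu t)=\kappa f(t)+\gamma t$ with real constants and $\mu\kappa\ne0$. The corresponding *translation* at a hidden neuron divides its incoming weights and bias by $\mu$. If $z$ is its new weighted sum, its old output is replaced everywhere by $\kappa f(z)+\gamma z$, and the term $\gamma z$ is expanded by (1). Two networks are *equivalent* if they are related by translations and renumbering.

A translation leaves all other weighted sums unchanged, including the I/O map.

**Definition 6.** An admissible $f$ is *tame* if, for non-zero real $\mu$ and $\kappa$, the function $f(\mu t)-\kappa f(t)$ is linear whenever it is algebraic.

Our five examples are tame, and only $\mu=\pm1$ occurs for them. For tanh, softplus and SiLU, compare the poles of the derivatives. For sine and GELU, the second derivative of an algebraic difference is a polynomial that is bounded on $\mathbb R$, hence constant, and this forces $\mu=\pm1$. In each case $f(-t)$ equals $-f(t)$ or $f(t)-2t$, and tameness follows.

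## 4. Uniqueness theorem

**Theorem 2.** *Let $\mathcal N$ and $\hat{\mathcal N}$ be strongly irreducible bias-free quaternionic networks with admissible activation functions. Suppose that their I/O maps agree near the origin. Then there are a bijection $a\mapsto\hat a$ between their hidden neurons and non-zero real numbers $\mu_a,\kappa_a$ such that*

1. *$z_{\hat a}=\mu_az_a$;*
2. *$b\prec a$ if and only if $\hat b\prec\hat a$;*
3. *$f_{\hat a}(\mu_at)-\kappa_af_a(t)$ is algebraic.*

**Corollary 1.** *If, in addition, all hidden neurons have the same tame activation function, then $\mathcal N$ and $\hat{\mathcal N}$ are equivalent.*

Some transcendence assumption is necessary. For $f(t)=t+t^2$, the identity $f(x_1+x_2)+f(x_1-x_2)=2f(x_1)+2f(x_2)-2x_2$ holds over $\mathbb H$.

### 4.1. Deformation of identities

Let $K$ be the field of meromorphic germs at a point $p$ of a complex manifold. Let $\delta:K\to\Omega$ be its universal derivation over $\mathbb C$, the Kähler differential. We reserve $d$ for the ordinary differential. Elements of $K$ are algebraically independent over $\mathbb C$ exactly when their images under $\delta$ are linearly independent over $K$ [20, Chapter 16]. Hence, for non-constant $\lambda$,

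$$\theta(F,\lambda):=\delta(F(\lambda))-F'(\lambda)\,\delta\lambda$$

is non-zero whenever $F$ is not algebraic.

A meromorphic vector field $X$ acts on $\Omega$ by the Lie derivative $L_X(A\,\delta B)=X(A)\,\delta B+A\,\delta(XB)$. We have $[L_X,L_Y]=L_{[X,Y]}$, and direct calculation gives

$$L_X\theta(F,\lambda)=X(\lambda)\,\theta(F',\lambda).\tag{5}$$

The first lemma turns a relation in $\Omega$ into a relation between functions.

**Lemma 1.** *Let $\lambda_1,\dots,\lambda_n$ be holomorphic germs at $p$ with $d\lambda_i(p)\ne0$, and let $F_i$ be holomorphic at $\lambda_i(p)$. Suppose that*

$$\sum_iR_i\,\theta(F_i,\lambda_i)=0,$$

*where the $R_i$ are vectors with entries in $K$. Suppose also that $d\lambda_1\wedge d\lambda_2\not\equiv0$ and that $F_1^{(k)}$ is not algebraic. Let $p'$ be sufficiently close to $p$, with $\lambda_i(p')\ne\lambda_i(p)$ for all $i$. Then there are holomorphic germs $g_i$ at $\lambda_i(p')$ such that*

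$$\sum_iR_i\,g_i(\lambda_i)=0,\qquad g_1^{(k)}\not\equiv0,\qquad g_2\equiv0.$$

**Proof.** Let $E_i\subset K$ be the field of meromorphic functions of $\lambda_i$. If $d\lambda_i\wedge d\lambda_j\equiv0$, then $E_i=E_j$. Otherwise there is a vector field $X$ with $X\lambda_i=0$ and $X\lambda_j=1$. Wronskians with respect to $X$ then show that $E_i$ and $E_j$ are linearly disjoint over $\mathbb C$. Taking transcendence bases, we obtain two facts.

- Elements of the $E_i$-span of $\delta E_i$ that are independent over $E_i$ remain independent over $K$.
- If $E_i\ne E_j$, the $K$-spans of $\delta E_i$ and $\delta E_j$ meet only in zero.

For each distinct field $E$ among the $E_i$, choose one of its $\lambda_i$ as a variable $t_E$, with $t_{E_1}=\lambda_1$. Let $W_E$ be the $E$-span of all $\theta(F_i^{(r)},\lambda_i)$ with $E_i=E$ and $r\ge0$. By (5), $L_X$ acts on $W_E$ as $X(t_E)\nabla$, for a single operator $\nabla:W_E\to W_E$.

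Thus $W_E$ is a finitely generated module over the ring $E[\nabla]$ of ordinary differential operators. This ring is a non-commutative principal ideal domain, so $W_E$ is a direct sum of cyclic modules [21, Chapter 3]. We write $W_E=T_E\oplus S_E$, where $T_E$ is finite-dimensional over $E$ and $S_E$ is free. Put $T=\sum_EKT_E$.

We claim that the sum $T+\sum_EKS_E$ is direct. Fix bases of the free modules. By the first fact, every non-zero element of $KS_E$ has a well-defined order in $\nabla$. Suppose that $\tau+\sum_E s_E=0$, with $\tau\in T$, $s_E\in KS_E$ and $s_{E_0}\ne0$, and with as few non-zero terms as possible.

Let $s$ be another non-zero term. Choose $X$ with $X(t_{E_0})=1$, and also with $X(t_E)=0$ if $s=s_E$. The elements $L_X^rs$ span a finite-dimensional $K$-space, so a monic differential operator in $L_X$ annihilates $s$. This operator preserves $T$ and every $KS_E$. It raises the order of $s_{E_0}$ and so does not annihilate it. We obtain a shorter relation, a contradiction.

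Write $\theta(F_i,\lambda_i)=\tau_i+s_i$, with $\tau_i\in T_{E_i}$ and $s_i\in S_{E_i}$. The claim gives

$$\sum_iR_i\tau_i=0,\qquad\sum_{i:\,E_i=E_1}R_is_i=0.$$

*Case $s_1\ne0$.* Choose a basis element of $S_{E_1}$ that occurs in $s_1$. For $E_i=E_1$, let the operator $D_i$ be its coefficient in $s_i$. Then $\sum R_iD_i=0$ and $D_1\ne0$. Choose a polynomial $g$ in $\lambda_1$ with $(D_1g)^{(k)}\ne0$. Put $g_i(\lambda_i)=D_ig$ if $E_i=E_1$, and $g_i=0$ otherwise. The coefficients of the $D_i$ are holomorphic on a punctured disc, so these germs are holomorphic at $p'$.

*Case $s_1=0$.* Now $\nabla^k\tau_1=\theta(F_1^{(k)},\lambda_1)\ne0$. By the second fact, its class in $T/KT_{E_2}$ is non-zero. The operators $L_X$ define an integrable connection on this finite-dimensional quotient. Choose a basis of the quotient and bases $\mathbf e_E$ of the $T_E$, and write $\nabla\mathbf e_E=A_E(t_E)\mathbf e_E$.

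Only finitely many meromorphic coefficients are now involved, and they are defined on a small ball $U$ about $p$. The $A_E$, and the coordinates of each $\tau_i$ in $\mathbf e_{E_i}$, are holomorphic on the connected set

$$U^*=U\setminus\bigcup_i\{\lambda_i=\lambda_i(p)\}.$$

Near a general point of $U$, the Frobenius theorem gives a horizontal linear functional $\varphi$ on the quotient with $\varphi(\nabla^k\tau_1)\ne0$. The vectors $\mathbf y_E=\varphi(\mathbf e_E)$ satisfy $d\mathbf y_E=A_E\mathbf y_E\,dt_E$. Hence they are functions of $t_E$, and they continue along every path in $U^*$. Put $g_i(\lambda_i)=\varphi(\tau_i)$ and continue along a path to $p'$. The three required properties hold at the start of the path and are preserved by continuation. □

For a matrix-valued function $Z$, put

$$\Theta(F,Z)=\delta(F(Z))-DF(Z)[\delta Z],$$

where $\delta$ acts entrywise. Let $\Gamma$ be a connected smooth hypersurface. We call $Z$ *ramified* along $\Gamma$ if $Q(Z)$ vanishes on $\Gamma$.

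**Lemma 2.** *Let $Z_1,\dots,Z_n$ be holomorphic $\mathbb M$-valued functions near $\Gamma$, and let $F_i$ be holomorphic on a domain containing the eigenvalues of $Z_i$. Assume that*

*(i) if $Z_i$ is ramified, then $Q(Z_i)$ vanishes to order one along $\Gamma$;*

*(ii) no function $\det(Z_i-c)$, $c\in\mathbb C$, vanishes identically on $\Gamma$.*

*Suppose that $\sum_iC_i[\Theta(F_i,Z_i)]=0$ at every point, where the linear maps $C_i$ depend holomorphically on the point. Let $Z_1$ be ramified, and let $F_1^{(k)}$ be non-algebraic. Then, near some point of $\Gamma$,*

$$\sum_{i\ \mathrm{ramified}}C_i\left[h_i(\lambda_i^+)P_i^+-h_i(\lambda_i^-)P_i^-\right]=0\tag{6}$$

*for holomorphic germs $h_i$ with $h_1^{(k)}\not\equiv0$. Moreover, on a non-empty open subset of $\Gamma$,*

$$C_1[V(Z_1)]\in\operatorname{span}_{\mathbb C}\{C_i[V(Z_i)]:\ i\ne1,\ Z_i\text{ ramified}\}.\tag{7}$$

**Proof.** Take a general point $p\in\Gamma$ and a local equation $s=0$ of $\Gamma$, and pass to the double cover $s=r^2$. There $\rho_i=\sqrt{Q(Z_i)}$ is $r$ times a unit if $Z_i$ is ramified, and a unit otherwise. These units are even in $r$. By (ii), the restrictions of all $\lambda_i^\pm$ to $r=0$ have non-zero differentials at $p$. Also, $d\lambda_1^+\wedge d\lambda_1^-=2\,d\rho_1\wedge d\alpha_1\ne0$.

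Differentiating $(P^\pm)^2=P^\pm$ gives $P^\pm(\delta P^+)P^\pm=0$. Therefore (3) and (4) give

$$\Theta(F,Z)=\theta(F,\lambda^+)P^++\theta(F,\lambda^-)P^-.$$

We apply Lemma 1 to the $2n$ eigenvalues, with $p'$ on $r=0$, and obtain

$$\sum_iC_i\left[g_i^+(\lambda_i^+)P_i^++g_i^-(\lambda_i^-)P_i^-\right]=0,$$

where $(g_1^+)^{(k)}\not\equiv0$ and $g_1^-\equiv0$.

The substitution $r\mapsto-r$ fixes the $C_i$ and the unramified terms. In a ramified term it exchanges $(\lambda_i^+,P_i^+)$ with $(\lambda_i^-,P_i^-)$, and $g_i^\pm$ are germs at the same point $\alpha_i(p')$. Subtracting the transformed identity gives (6), with $h_i=g_i^+-g_i^-$.

The bracket in (6) equals $h_i(Z_i)V(Z_i)/\rho_i$. Multiply (6) by $\rho_1$ and put $r=0$, where $h_i(Z_i)V(Z_i)=h_i(\alpha_i)V(Z_i)$. Since $\alpha_1$ is not constant on $\Gamma$, we have $h_1(\alpha_1)\not\equiv0$, and (7) follows. □

### 4.2. Cones of hidden neurons

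We call a holomorphic germ $z:(\mathbb M^m,0)\to(\mathbb M,0)$ *regular* if its linear part is a non-zero form $\ell(x)=\sum q_jx_j$ with $q_j\in\mathbb H$. Such a germ is a submersion, so its entries are part of a coordinate system. In a small ball of these coordinates, put

$$\Gamma(z)=\{Q(z)=0,\ V(z)\ne0\}.$$

This is the smooth part of an irreducible quadratic cone, and it is connected. The ball is always chosen so small that the germs under discussion are defined on it. We use the following principle repeatedly.

(P) A holomorphic function on the ball that vanishes on a non-empty open subset of $\Gamma(z)$ is divisible by $Q(z)$. In particular, it has no constant or linear part, and its quadratic part is a multiple of $Q(\ell)$.

**Lemma 3.** *Regular germs satisfy (i) and (ii) of Lemma 2 along $\Gamma(z)$. If a regular germ $z'$ is ramified along $\Gamma(z)$, then $Q(z')/Q(z)$ is a unit and the linear part $\ell'$ of $z'$ is a real multiple of $\ell$.*

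**Proof.** If $\det(z'-c)$ vanishes on $\Gamma(z)$, then $c=0$ and $\det\ell'$ is a multiple of $Q(\ell)$, by (P). This is impossible, since the ranks are four and three.

If $z'$ is ramified, the quotient $Q(z')/Q(z)$ is a unit because both germs have order two. Hence $Q(\ell)$ and $Q(\ell')$ have the same zeros in $\mathbb H^m$, namely $\{x:\ell(x)\in\mathbb R\}$. The largest right $\mathbb H$-subspace of this set is $\ker\ell$. Thus $\ell'=\omega\ell$ for some $\omega\in\mathbb H$, and $\omega$ must be real. □

We also need points at which exactly two cones meet.

**Lemma 4.** *Let $z,z'$ be regular germs whose linear parts $\ell,\ell'$ are not real multiples of each other. Let $w\in\mathbb H\setminus\{0\}$, and let finitely many regular germs $z_e$, with linear parts $\ell_e$, be given. There is a holomorphic curve $x(\varepsilon)$, with $x(0)=0$, on which the following hold for all small $\varepsilon\ne0$.*

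1. *$Q(z)$ and $Q(z')$ vanish and have independent differentials.*
2. *$\operatorname{tr}(V(z)\,w\,V(z'))\ne0$.*
3. *$\det z_e\ne0$ for every $e$, and $Q(z_e)\ne0$ unless $\ell_e\in\mathbb R\ell\cup\mathbb R\ell'$.*

**Proof.** It suffices to find a point $x^*$ where the linear parts have these properties. The implicit function theorem, applied to $\varepsilon^{-2}Q(z(\varepsilon x))$ and $\varepsilon^{-2}Q(z'(\varepsilon x))$, then gives a curve $x(\varepsilon)=\varepsilon x^*+O(\varepsilon^2)$.

To find $x^*$, we exhibit an irreducible set $\Sigma\subset\{Q(\ell)=Q(\ell')=0\}$ on which each required inequality holds somewhere. We may change coordinates by $GL_m(\mathbb H)$. Only one or two quaternionic coordinates will be constrained on $\Sigma$. A form involving any other coordinate takes every value on $\Sigma$ and needs no discussion.

*Case 1: $\ell=X$ and $\ell'=Y$ are two coordinates.* Take $\Sigma=\{Q(X)=Q(Y)=0\}$. Property 1 holds at its general point. So does property 2, since $wN$ is not scalar for a non-zero nilpotent $N$.

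The determinant of $\ell_e=pX+qY$ is non-zero at $(1,0)$ or at $(0,1)$. If $Q(\ell_e)$ vanishes on $\Sigma$, these two points show that $p$ and $q$ are real. Then $Q(\ell_e)=pq\operatorname{tr}(V(X)V(Y))$ on $\Sigma$, so $pq=0$.

*Case 2: $\ell'=Y$ and $\ell=\omega Y$, with $\omega$ not real.* Rescale $\ell$ so that $|\omega|=1$, and put $\eta=\omega-1$. Replacing $\omega$ by $-\omega$ if necessary, we may assume that $w\notin\mathbb R\eta$. Take $\Sigma=\{Q(Y)=0,\ \operatorname{tr}(\eta Y)=0\}$. Since $\operatorname{tr}\eta\ne0$, it is parametrized by

$$Y=\alpha+N,\qquad N^2=0,\qquad\alpha=-\operatorname{tr}(\omega N)/\operatorname{tr}\eta.$$

Thus $\Sigma$ is irreducible, $\alpha\not\equiv0$, and the values of $Y$ span the hyperplane $\operatorname{tr}(\eta Y)=0$. For a unit quaternion $q$,

$$4Q(qY)-4Q(Y)=\operatorname{tr}((q-1)Y)\,\operatorname{tr}((q+1)Y).\tag{8}$$

Taking $q=\omega$ shows that $Q(\ell)=0$ on $\Sigma$, and that $dQ(\ell)-dQ(\ell')=\alpha\operatorname{tr}(\eta\,dY)$ there. Where $\alpha\ne0$, this is independent of $dQ(\ell')=\operatorname{tr}(N\,dY)$. By (2),

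$$\operatorname{tr}(V(\ell)\,w\,V(\ell'))=\operatorname{tr}((\alpha\eta+\omega N)wN)=-\alpha\operatorname{tr}(\bar\eta wN).$$

This is not identically zero, because $\bar\eta w$ is not real.

Finally, let $\ell_e$ be a real multiple of $qY$, with $|q|=1$. On $\Sigma$ we have $\det(qY)=\alpha^2\not\equiv0$. If $Q(qY)$ vanishes on $\Sigma$, so does one factor in (8). After changing the sign of $q$, we get $q\in1+\mathbb R\eta$. This line meets the unit sphere only in $1$ and $\omega$. □

### 4.3. Proof of Theorem 2

Put $\Theta_b=\Theta(f_b,z_b)$. Induction on (1) gives

$$\delta z_a=\sum_j\frac{\partial z_a}{\partial\xi_j}\,\delta\xi_j+\sum_{b\prec a}J_{ab}[\Theta_b].\tag{9}$$

The same formula holds when all functions are first restricted to a submanifold. If neurons $d$ of $\mathcal N$ and $\hat d$ of $\hat{\mathcal N}$ satisfy $z_{\hat d}=\mu z_d$ with $\mu$ real, the terms in $\delta\xi_j$ cancel, and

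$$\mu\sum_{e\prec d}J_{de}[\Theta_e]=\sum_{e\prec\hat d}J_{\hat de}[\Theta_e].\tag{10}$$

By hypothesis, this holds for the output neurons $o,\hat o$, with $\mu=1$.

**Step 1. The hidden neurons have the same cones.** Let $a$ be a hidden neuron of $\mathcal N$. By Lemma 3 and strong irreducibility, no other hidden neuron of $\mathcal N$ is ramified along $\Gamma(z_a)$, and at most one of $\hat{\mathcal N}$ is.

If there were none, (7) would give $J_{oa}[V_a]=0$ on an open subset of $\Gamma(z_a)$. This contradicts (P), because the linear part $c_aV(\ell_a)$ is non-zero. We call the ramified neuron $\hat a$. By symmetry, $a\mapsto\hat a$ is a bijection. By Lemma 3, $Q(z_{\hat a})/Q(z_a)$ is a unit, and $\ell_{\hat a}=\mu_a\ell_a$ with $\mu_a$ real and non-zero.

**Step 2. The bijection preserves the order.** Let $b\lessdot a$ be hidden neurons, and suppose that $\hat b\not\prec\hat a$. Write $Q(z_{\hat a})=\chi Q(z_a)$ and restrict all functions to the manifold $\Gamma(z_a)$. There $Q(z_a)$ and $Q(z_{\hat a})$ vanish, and their partial derivatives in the $\xi_j$ differ by the factor $\chi$. Applying $\delta$ to both and using (9), we obtain

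$$\chi\sum_{e\prec a}\operatorname{tr}\left(V_aJ_{ae}[\Theta_e]\right)=\sum_{e\prec\hat a}\operatorname{tr}\left(V_{\hat a}J_{\hat ae}[\Theta_e]\right).\tag{11}$$

Apart from $b$, no neuron $e$ in (11) has linear part in $\mathbb R\ell_a\cup\mathbb R\ell_b$.

Apply Lemma 4 to $z_a$, $z_b$, $w_{ab}$ and all hidden weighted sums. Let $\Gamma$ be a small piece of the hypersurface $Q(z_b)=0$ of $\Gamma(z_a)$, around a point $x(\varepsilon_0)$ with $\varepsilon_0\ne0$. In (11), only $b$ is ramified along $\Gamma$, and (i) holds. If $\det(z_e-c)$ vanished on $\Gamma$, it would vanish on the whole curve. Then $c=0$, contrary to property 3 of Lemma 4. So (ii) holds too.

Now (7) gives $\operatorname{tr}(V_aw_{ab}V_b)=0$ somewhere on $\Gamma$. For small $\Gamma$, this contradicts property 2. Hence $\hat b\prec\hat a$. Transitivity and symmetry give assertion 2.

Since the numbers $c_a$ are non-zero, every hidden neuron precedes the output in both networks. Thus the bijection, extended by $o\mapsto\hat o$, preserves $\lessdot$.

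Every hidden neuron is joined to the output by a chain of relations $\lessdot$. It remains to prove the following inductive step: *if $z_{\hat d}=\mu z_d$ with $\mu\in\mathbb R\setminus\{0\}$, and $a\lessdot d$, then assertions 1 and 3 hold for $a$.*

**Step 3. The sum $z_{\hat a}$ is a power series in $z_a$.** Apply Lemma 2 to (10) along $\Gamma(z_a)$, with $k=1$. Only $a$ and $\hat a$ are ramified. Their coefficients are the non-zero quaternions $\mu w_{da}$ and $w_{\hat d\hat a}$.

By (7), $\operatorname{tr}(w_{\hat d\hat a}^{-1}w_{da}V_a)$ vanishes on an open subset of $\Gamma(z_a)$. By (P), its linear part vanishes, so

$$w_{\hat d\hat a}=r\,w_{da}\quad\text{with }r\in\mathbb R\setminus\{0\}.\tag{12}$$

After absorbing constants, (6) becomes

$$h(\lambda^+)P^+-h(\lambda^-)P^-=\hat h(\hat\lambda^+)\hat P^+-\hat h(\hat\lambda^-)\hat P^-,$$

where hats refer to $z_{\hat a}$ and $h$ is not constant. The function $h(\lambda^+)+h(\lambda^-)$ is not identically zero, since it equals $2h(\alpha)$ on $\Gamma(z_a)$. So, on an open set, the left side has distinct eigenvalues and the two spectral decompositions coincide.

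Hence $z_{\hat a}$ commutes with $z_a$. Moreover, the eigenvalue $\hat\lambda$ of $z_{\hat a}$ on the range of $P^+$ satisfies $\pm\hat h(\hat\lambda)=h(\lambda^+)$. Since $h$ is not constant,

$$d\lambda^+\wedge d\hat\lambda=0.\tag{13}$$

Use the entries of $z_a$ as part of the coordinates. Commutation holds on the whole ball, and the three components of $V_a$ are coordinates. Therefore $z_{\hat a}=\hat\alpha+uV_a$ with holomorphic scalar functions $\hat\alpha$ and $u$. Thus $\lambda^+=\alpha+\rho$ and $\hat\lambda=\hat\alpha+u\rho$.

The double cover $\rho^2=Q(z_a)\ne0$ is connected, so (13) holds on all of it. In particular, $\hat\lambda$ does not depend on the remaining coordinates. Put $z_a=\alpha+\rho I$, where $I$ is a fixed traceless matrix with $I^2=1$. Then $\hat\lambda$ is holomorphic in $(\alpha,\rho)$ near $(0,0)$, and (13) says that $\partial_\alpha\hat\lambda=\partial_\rho\hat\lambda$. Hence

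$$\hat\alpha+u\rho=\Psi(\alpha+\rho),$$

where $\Psi(t)$ is the value of $\hat\alpha$ at $z_a=t$. This function does not depend on $I$. Replacing $(\rho,I)$ by $(-\rho,-I)$ gives the other eigenvalue. By (3),

$$z_{\hat a}=\Psi(z_a),\qquad\Psi(0)=0,\qquad\Psi'(0)=\mu_a.\tag{14}$$

**Step 4. The series $\Psi$ is linear.** If no hidden neuron precedes $a$, then none precedes $\hat a$. Both sums are linear, and we are done. Otherwise choose $b\lessdot a$, and put $w=w_{ab}$ and $\hat w=w_{\hat a\hat b}$. Applying $\delta$ to (14) gives

$$\sum_{e\prec\hat a}J_{\hat ae}[\Theta_e]=\Theta(\Psi,z_a)+\sum_{e\prec a}D\Psi(z_a)J_{ae}[\Theta_e].$$

Along $\Gamma(z_b)$, only $b$ and $\hat b$ are ramified. By (7),

$$G=\hat w^{-1}D\Psi(z_a)[wV_b]$$

is a multiple of the nilpotent matrix $V_{\hat b}$ on an open subset of $\Gamma(z_b)$. So $\operatorname{tr}G$ and $\det G$ vanish on all of $\Gamma(z_b)$. The linear part of $\operatorname{tr}G$ shows that $\hat w^{-1}w$ is real.

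Consider the curve of Lemma 4 for $z_a$, $z_b$ and $w$, with $z_a$ among the $z_e$. On it, $z_a=\alpha+V$ with $V^2=0$, and $\alpha$ is not constant. The matrix $X=wV_b$ satisfies $\det X=0$ and $\operatorname{tr}(VX)\ne0$. Taylor expansion at $\alpha$ gives

$$D\Psi(z_a)[X]=\Psi'(\alpha)X+\tfrac12\Psi''(\alpha)(VX+XV)+\tfrac16\Psi'''(\alpha)VXV.$$

Putting $V$ in Jordan form, we find that the determinant of this matrix is

$$\left(\tfrac14\Psi''(\alpha)^2-\tfrac16\Psi'(\alpha)\Psi'''(\alpha)\right)\operatorname{tr}(VX)^2.$$

Therefore $2\Psi'\Psi'''=3(\Psi'')^2$. By uniqueness for this differential equation, it suffices to show that $\Psi''(0)=0$.

Suppose not. By (P), applied to the quadratic part of $\operatorname{tr}G$,

$$\operatorname{tr}\left((w^{-1}\ell_aw+\ell_a)N\right)=0\quad\text{whenever }N=V(\ell_b)\text{ is nilpotent}.\tag{15}$$

If $\ell_a$ and $\ell_b$ are independent over $\mathbb H$, then $w^{-1}Yw+Y$ is scalar for every $Y\in\mathbb M$. Taking $Y=w$ shows that $w$ is real. Then every $Y$ is scalar, which is absurd.

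Otherwise $\ell_a=\omega\ell_b$ with $\omega$ not real. Write $\ell_b=s+N$ with $s\in\mathbb C$. At $s=0$, (15) and (2) give $\operatorname{tr}(w^{-1}\omega N)\operatorname{tr}(wN)=0$ for all nilpotent $N$. So $w^{-1}\omega$ or $w$ is real, and in both cases $w$ commutes with $\omega$. The coefficient of $s$ in (15) is then $2\operatorname{tr}(\omega N)$, which is not identically zero.

This contradiction proves that $z_{\hat a}=\mu_az_a$.

**Step 5. The activation functions correspond.** By (12) and Step 4, the terms of $a$ and $\hat a$ in (10) combine into

$$w_{da}\,\Theta(\Phi,z_a),\qquad\Phi(t)=rf_{\hat a}(\mu_at)-\mu f_a(t).$$

This is now the only ramified term along $\Gamma(z_a)$. If $\Phi$ were not algebraic, (7) with $k=0$ would give $w_{da}V_a=0$ at some point of $\Gamma(z_a)$, which is impossible. Hence assertion 3 holds with $\kappa_a=\mu/r$. □

**Proof of Corollary 1.** By tameness, each pair $(\mu_a,\kappa_a)$ defines a translation at $\hat a$. After all these translations, the two networks have the same weighted sums. Their weights therefore agree if the functions $x_j$ and $f(z_a)$ are left linearly independent over $\mathbb H$.

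Suppose that $\sum p_jx_j+\sum q_af(z_a)=0$, and let $a$ be the largest index with $q_a\ne0$. By (9), we obtain a relation among the $\Theta_e$ of $\mathcal N$ in which $\Theta_a$ has coefficient $q_a$. Then (7) gives $q_aV_a=0$ at some point of $\Gamma(z_a)$, a contradiction. So all $q_a$ vanish, and hence all $p_j$. □

## 5. Networks with bias terms

### 5.1. Three-layered networks

With one hidden layer the cones are explicit, and Lemma 2 also handles biases.

**Proposition 2.** *Let $f$ be meromorphic on $\mathbb C$, real on $\mathbb R$ and not rational. Consider two I/O-equivalent three-layered quaternionic networks with activation function $f$ and arbitrary biases. Suppose that, in each network, every hidden neuron has a non-zero incoming weight and a non-zero outgoing weight, and no two hidden weighted sums are related by a real affine map. Then there is a bijection of the hidden neurons such that $z_{\hat a}=\mu_az_a+\gamma_a$ and $f(\mu_at+\gamma_a)-\kappa_af(t)$ is rational. Here the constants are real and $\mu_a\kappa_a\ne0$.*

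**Proof.** The identity extends meromorphically to $\mathbb M^m$. Fix $a$ and move the origin to a zero of $z_a$ in $\mathbb H^m$. The quadratic polynomials $\det(z_b-c)$ and $Q(z_b)$ vanish on $\Gamma(z_a)$ only if they are multiples of $Q(z_a)$. As in Lemma 3, this is impossible for the first. For the second, it means that $z_b=\mu z_a+\gamma$ with real $\mu$ and $\gamma$.

Hence a general point of $\Gamma(z_a)$ avoids all poles, and Lemma 2 applies near it with $k=0$. By (7), the neuron $a$ has a partner $\hat a$, which is unique, and (12) holds. The argument of Step 5 shows that the stated difference is algebraic. Being meromorphic on $\mathbb C$, it is rational. □

### 5.2. Deep tanh networks

**Theorem 3.** *Consider quaternionic networks on arbitrary feedforward graphs, with the fully quaternionic tanh and arbitrary biases.*

1. *Two I/O-equivalent irreducible networks differ only by sign changes and renumbering of hidden neurons.*
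2. *A network is minimal if and only if it is irreducible.*
3. *A layered network is singular if and only if it is reducible.*

We use the following theorem of Ax [18, Theorem 3]. If analytic functions $\eta_1,\dots,\eta_s$ on a connected open set are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\eta_1,\dots,\eta_s,e^{\eta_1},\dots,e^{\eta_s})\ge s+\operatorname{rank}(\partial\eta_i/\partial\xi_j).\tag{16}$$

It lets us isolate one neuron by a pole, an idea used in the real case in [5,6,8,10].

We work on a small ball in $\mathbb H^m$, shrinking it when necessary. The *depth* of a hidden neuron $a$ is the largest number of neurons in a chain $\cdots\prec a$. Let $L$ be the largest depth. Let $K_0$ be the field of functions that are algebraic over the field generated over $\mathbb C$ by the $\xi_j$ and the $e^\lambda$, where $\lambda$ runs through the eigenvalues of the sums $z_b$ of depth less than $L$.

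**Lemma 5.** *Suppose that the hidden weighted sums of a tanh network are non-constant and that no two agree up to sign. Let*

$$y=\beta+\sum_jp_jx_j+\sum_aq_a\tanh z_a,$$

*where the quaternions $p_j,q_a$ are not all zero.*

*(a) $\operatorname{Re}y$ is not constant.*

*(b) The functions $1$, $|\operatorname{Im}y|$ and the three components of $\operatorname{Im}y$ are linearly independent.*

*(c) Let $\mathcal S$ be a non-empty set of neurons of depth $L$. Among the functions $\tanh\lambda_a^\pm$, $a\in\mathcal S$, exactly one has a pole at a suitable discrete valuation that is trivial on $K_0$.*

**Proof.** We use induction on $L$. If $L=0$, then $y$ is an affine surjection and the statement is clear. Let $L\ge1$. By induction, (a) and (b) apply to every $z_a$. In particular, we may assume that $\operatorname{Im}z_a$ has no zero on the ball, and take $\rho_a=\sqrt{-1}\,|\operatorname{Im}z_a|$. By (b),

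$$\operatorname{tr}(AP_a^\pm)\not\equiv0\quad\text{for every constant }A\in\mathbb M\setminus\{0\}.\tag{17}$$

By (3) and induction on the depth, the entries, eigenvalues and projections of all hidden sums $z_a$ are defined over $K_0$.

*Proof of (c).* Work modulo constants. Choose a $\mathbb Q$-basis $\eta$ of the span of the eigenvalues of depth less than $L$. Extend it by $\zeta_1,\dots,\zeta_r$ to a basis of the span of all eigenvalues. Scale the basis so that each $2\lambda$ has integer coordinates. Finally, extend it so that its span contains the $\xi_j$.

The Jacobian of this basis has rank $4m$. All its members are algebraic over the field generated by $\xi$ and the exponentials of the basis. By (16), these generators are algebraically independent. In particular, the functions $Y_i=e^{\zeta_i}$ are algebraically independent over $K_0$. For each eigenvalue $\lambda$, we have

$$e^{2\lambda}\in K_0^*\,Y^{\mathbf n(\lambda)},\qquad\mathbf n(\lambda)\in\mathbb Z^r.$$

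If $\lambda$ belongs to a neuron $a$ of depth $L$, then $\mathbf n(\lambda)\ne0$. Otherwise $\operatorname{Re}(z_a-\sum r_bz_b)$ would be constant, for some rational numbers $r_b$ and neurons $b$ of smaller depth. This combination involves a neuron of depth $L-1$, or an input if $L=1$. That contradicts (a) at depth $L-1$.

Among the eigenvalues of the neurons in $\mathcal S$, choose $\lambda$ with $\mathbf n(\lambda)$ of maximal length, and let it belong to $a$. Write $\mathbf n(\lambda)=\nu\mathbf n_0$, with $\mathbf n_0$ primitive and $\nu\ge1$. Then

$$\varpi=e^{2\lambda/\nu}-e^{\pi\sqrt{-1}/\nu}$$

is a prime element of $K_0[Y^{\pm1}]$ and divides $1+e^{2\lambda}$. So $\tanh\lambda$ has a pole at $\varpi$.

Suppose that $\varpi$ divides $1+e^{2\lambda'}$, where $\lambda'$ is an eigenvalue of a neuron $b\in\mathcal S$. Then $\mathbf n(\lambda')=\sigma\mathbf n(\lambda)$ with $\sigma$ rational and $0<|\sigma|\le1$. Reduction modulo $\varpi$ gives the following equality in $K_0$:

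$$e^{2(\lambda'-\sigma\lambda)}=-e^{-\pi\sigma\sqrt{-1}}.\tag{18}$$

Thus $\lambda'-\sigma\lambda=c\sqrt{-1}$ with a real constant $c$. Taking real parts and using (a) at depth $L-1$, we find that $z_b=\sigma z_a+v$ with a constant pure quaternion $v$. Taking imaginary parts and squaring gives

$$2\sigma\langle\operatorname{Im}z_a,v\rangle+|v|^2=\pm2\sigma c\,|\operatorname{Im}z_a|+c^2.$$

By (b) for $z_a$, we have $v=0$ and $c=0$. Now (18) forces $\sigma=\pm1$. Hence $b=a$, $\sigma=1$ and $\lambda'=\lambda$. This proves (c).

*Proof of (a) and (b).* Let $\mathcal S$ consist of the neurons of depth $L$ with $q_a\ne0$. If it is empty, the induction hypothesis applies. Otherwise (c) gives $y=Tq_aP+y_0$. Here $T=\tanh\lambda$ has a pole, $P$ is the projection belonging to $\lambda$, and $y_0$ has no pole. By (17), $\operatorname{tr}y$ has a pole, which proves (a).

Applying (a) to the left multiples of $y$ shows that $1$ and the components of $y$ are independent. A failure of (b) would therefore give $Q(y)=(\operatorname{tr}(Ay)+c)^2$, with a constant traceless $A\in\mathbb M$ and $c\in\mathbb C$. The coefficients of $T^2$ give $\frac14\operatorname{tr}(q_aP)^2=\operatorname{tr}(Aq_aP)^2$. Then $\operatorname{tr}((A\pm\frac12)q_aP)\equiv0$ for one choice of sign, contrary to (17). □

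**Proof of Theorem 3.** Under the hypothesis of Lemma 5, part (a) shows that $1$, the $x_j$ and the $\tanh z_a$ are left linearly independent over $\mathbb H$. Adding the neurons one at a time, we conclude that every irreducible network satisfies that hypothesis.

*Part 1.* Go through the hidden neurons of the second network in order. If the weighted sum of a neuron equals $\pm z_a$ for a neuron $a$ of the first network, change its sign if necessary and identify it with $a$. Otherwise append it to the first network. The merged network satisfies the hypothesis of Lemma 5, so we may compare coefficients.

The two outputs have equal biases and weights, and all hidden neurons that feed them have been identified. The same holds for every identified pair. Every hidden neuron has a path to its output, so the networks coincide.

*Part 2.* In the three cases of Definition 2, respectively, we can delete the neuron, absorb it into biases, or merge the later neuron into the earlier one. Hence a reducible network is not minimal, and every network can be reduced to an irreducible one. By part 1, an irreducible network is minimal.

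*Part 3.* A reducible layered network is singular. In the three cases, we can vary the bias of the unused neuron, trade an outgoing weight against a bias, or trade two outgoing weights against each other.

Now let the network be irreducible, so that depths are layer numbers. Let a dot denote the derivative in a parameter direction with $\dot z_o=0$. Suppose that $\dot z_d=0$ for every neuron $d$ in layer $L+1$, where $L\ge1$. Then

$$0=\dot\beta_d+\sum_a\left(\dot w_{da}\tanh z_a+w_{da}\,D\tanh(z_a)[\dot z_a]\right).\tag{19}$$

We apply Lemma 5 to the first $L$ layers. By (3) and (4), the entries of every $\dot z_a$ lie in $K_0$. Fix $d$, and let $\mathcal S$ consist of the neurons $a$ with $\dot w_{da}\ne0$ or $w_{da}\dot z_a\not\equiv0$.

Suppose that $\mathcal S$ is not empty, and take the pole from (c), say of $T=\tanh\lambda_a^+$. The coefficients of $T^2$ and $T$ in (19) must vanish. By (4),

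$$w_{da}P^+\dot z_aP^+=0,\qquad\dot w_{da}P^++w_{da}\frac{P^+\dot z_aP^-+P^-\dot z_aP^+}{\lambda_a^+-\lambda_a^-}=0.$$

Multiplying the second equation by $P^-$ on the right and using the first, we get $w_{da}P^+\dot z_a=0$. Non-zero quaternions are invertible, so $w_{da}=0$ or $\dot z_a\equiv0$. The second equation then gives $\dot w_{da}=0$, contrary to $a\in\mathcal S$.

Thus $\mathcal S$ is empty, and $\dot\beta_d=0$. Every neuron in layer $L$ has a non-zero outgoing weight, so $\dot z_a=0$ throughout that layer. We descend in this way to the first hidden layer, where the sums are affine. Hence the parameter direction is zero. □

## 6. Conclusion

For strongly irreducible bias-free networks, non-commutativity yields a uniqueness theorem at every depth and for all admissible activation functions. No such theorem holds over $\mathbb R$ or $\mathbb C$. For the fully quaternionic tanh, arbitrary biases can be included, and reducibility accounts for all non-minimal networks and all singular layered ones.

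Three cases are not settled here. Theorem 2 does not cover transcendental activation functions with algebraic derivative, such as $\arctan$, because Step 3 needs a non-constant $h$. It does not compare a strongly irreducible network with one that fails to be so. Finally, for activation functions other than tanh, we have treated arbitrary biases only in three-layered networks.
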